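# Worst-Case Sizes of Arcflow Models and One-Cut Models for two-dimensional Guillotine Cutting Stock Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the one-dimensional cutting stock problem, Martinovic, Scheithauer and Valério de Carvalho showed that the reduced arcflow and one-cut models both attain the pattern-based LP bound and have almost the same size. We prove that this agreement in size fails for two-dimensional guillotine cutting, and we determine by how much. Let the sheet have integer sides of length at most \(L\). We consider arcflow models on one acyclic graph that attain the pattern-based LP bound for all demands. For every fixed number \(k\ge2\) of stages, the smallest such model has \(\Theta(L^{2k})\) variables in the worst case. If each arc carries at most one item, the worst-case number of constraints is \(\Theta(L^{2k-1})\). Without a stage limit, the worst-case number of variables is \(L^{\Theta(\log L)}\), which is not pseudo-polynomial. The one-cut model has \(O(L^3)\) variables and \(O(L^2)\) constraints in all these cases. Linking several graphs in \(d\le\log_2L\) layers lowers the worst-case size without a stage limit to \(L^{\Theta((\log L)/d)}\). For two or more stages, no number of layers improves on the cubic order.

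**Key words:** Cutting and Packing, Guillotine Cutting, Arcflow Model, One-Cut Model, Lower Bounds

## 1 Introduction and Preliminaries

Pattern-based models for cutting stock problems have strong continuous relaxations, but exponentially many variables. Two classical alternatives avoid listing the patterns. An arcflow model [18] represents a pattern by a path, along which the items are placed one after another. A one-cut model [5] has a variable for each single cut, and both resulting pieces may be cut again.

Martinovic, Scheithauer and Valério de Carvalho [16] compared the two approaches in one dimension. They proved that both give the LP bound of the pattern-based model (see also [4]). For \(m\) item lengths, they also proved that their reduced one-cut model saves exactly \(m\) variables and \(m\) constraints over their reduced arcflow model. We ask how far this comparison extends. The one-dimensional problem is guillotine cutting with a single stage, so we let the number of stages grow.

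An *instance* consists of a sheet \(W\times H\) and \(m\) distinct rectangular items \(w_i\times h_i\) of fixed orientation that fit into the sheet. All side lengths and cut positions are integers, and \(W,H\le L\). In particular, \(m\le L^2\). The demands \(b\in\mathbb Z_+^m\) are treated as a parameter.

In a *guillotine pattern*, the sheet is divided recursively by edge-to-edge cuts, and each final piece yields at most one item by trimming. In a *\(k\)-stage pattern*, stage \(j=1,\dots,k\) divides each piece of the previous stage into parallel slices, horizontally for odd \(j\) and vertically for even \(j\). We identify a pattern with its vector \(a\in\mathbb Z_+^m\) of item counts. Let \(P_k\) be the set of \(k\)-stage patterns and \(P_\infty\) the set of all guillotine patterns. For a stage limit \(\kappa\in\{1,2,\dots,\infty\}\), the approach of Gilmore and Gomory [9] gives the

**Standard Model**

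\[
\sum_{a\in P_\kappa}\lambda_a\to\min\qquad\text{s.t.}\qquad\sum_{a\in P_\kappa}\lambda_a\,a\ge b,\qquad\lambda_a\in\mathbb Z_+ .
\]

We write \(z_\kappa(b)\) for the optimal value of its continuous relaxation.

One-cut models have been developed for two and three stages [17] and for unlimited stages [1, 8]. They can be viewed as flows in hypergraphs [3, 15]. The arcflow model for two stages in [14] uses several graphs joined by linking constraints. The survey [13] develops the general theory for a single acyclic graph and mentions hypergraphs as a generalization. We are not aware of an earlier proof that guillotine cutting requires such a generalization.

The following table gives the worst-case number of variables of the smallest model that attains \(z_\kappa(b)\) for all \(b\). The classes of models are defined in Sections 2 and 5.

| Class of models | Fixed \(k\ge2\) stages | Unlimited stages |
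|---|---|---|
| Arcflow models on one graph | \(\Theta(L^{2k})\) | \(L^{\Theta(\log L)}\) |
| Linked graphs in any number of layers (including the one-cut model) | \(\Theta(L^3)\) | \(\Theta(L^3)\) |

The lower bounds hold for arbitrary acyclic graphs, even if an arc may carry many items. They therefore limit every reduction method that preserves the LP bound for all demands.

The closest results we know belong to algebraic complexity. Hrubeš and Yehudayoff [10] separated monotone circuits from monotone branching programs using polynomials defined on trees. Komarath, Pandey and Rahul [12] showed that, for homomorphism polynomials, the two exponents are determined by treewidth and pathwidth. We use their counting scheme, which goes back to Jerrum and Snir [11], and the three-branch induction known from the pathwidth of trees [6].

Two further steps are needed here. First, the pattern set cannot be prescribed. We can only choose the item sizes, and every item may be repeated. Lemma 4 excludes all unwanted waste-free patterns. Second, the item sizes in a pattern are coupled by linear equations. Lemma 6 obtains the exact exponent from these equations.

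Sections 2 and 3 present the two models with upper bounds on their sizes. Section 4 proves the lower bound for \(k\) stages. Section 5 treats unlimited stages and linked graphs.

## 2 The Arcflow Model

An *arcflow graph* \(G\) is an acyclic directed multigraph with a source, a sink, and a label \(\alpha(e)\in\mathbb Z_+^m\) on each arc \(e\). Arcs with label \(0\) are *loss arcs*. The graph is *elementary* if each arc carries at most one item. The graphs in [16] are elementary, once their sinks are joined by loss arcs. By a *path* we mean a source-sink path, and its *content* is the sum of its labels.

**Arcflow Model**

\[
\begin{aligned}
&\sum_{e\text{ leaves the source}}x_e\to\min\\
\text{s.t.}\quad&\sum_{e\text{ enters }q}x_e=\sum_{e\text{ leaves }q}x_e&&\text{for all vertices }q\text{ except source and sink},\\
&\sum_e x_e\,\alpha(e)\ge b,\qquad x_e\in\mathbb Z_+ .
\end{aligned}
\]

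Let \(z^G(b)\) be the optimal value of the continuous relaxation. We call \(G\) *tight for \(P_\kappa\)* if \(z^G(b)=z_\kappa(b)\) for all \(b\in\mathbb Z_+^m\). A graph that gives the correct integer optimum for all demands is tight, as scaling the demands shows. By flow decomposition, both properties hold if the path contents are exactly the elements of \(P_\kappa\).

**Lemma 1.** *Let \(k\ge2\). Every instance has an elementary arcflow graph whose path contents are exactly the elements of \(P_k\), with at most \(2(L+2)^{2k-1}\) vertices and \(2(L+2)^{2k}\) arcs.*

**Proof.** Apart from the sink, the vertices are tuples
\[
(\ell_1,t_1,\ell_2,\dots,t_{j-1},\ell_j),\qquad1\le j\le k,
\]
with entries in \(\{0,\dots,L\}\). Here \(t_i\) is the thickness of the current slice of stage \(i\), and \(\ell_i\) is the length still available for further slices of that stage. Put \(t_0=W\). The source is \((H)\), and we keep the vertices reachable from it by the following arcs.

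i) For \(j<k\) and \(1\le t\le\ell_j\), a loss arc opens a slice. It replaces the last entry \(\ell_j\) by the three entries \(\ell_j-t,\ t,\ t_{j-1}\).

ii) For \(j=k\), consider an item that exactly fills a slice of thickness \(t\le\ell_k\) and length \(t_{k-1}\). An arc carrying this item decreases \(\ell_k\) by \(t\).

iii) For \(j=k\) and \(t_{k-1}>1\), a loss arc decreases \(t_{k-1}\) by one. This models trimming.

iv) A loss arc deletes the last two entries or, for \(j=1\), leads to the sink.

If tuples are padded with entries \(-1\), every arc decreases the tuple lexicographically. Hence the graph is acyclic. Every path describes a \(k\)-stage pattern. Conversely, such a pattern is obtained by traversing its slices depth-first, with the items in each slice of stage \(k-1\) sorted so that \(t_{k-1}\) never has to increase. There are at most \(2(L+1)^{2k-1}\) vertices, each with at most \(L+2\) outgoing arcs. \(\square\)

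## 3 The One-Cut Model

We recall the one-cut approach [8, 17] in a form without reductions. A *piece type* is a triple \((w,h,j)\) with \(1\le w\le W\), \(1\le h\le H\) and \(1\le j\le k+1\). An *operation* consumes one piece and does one of the following:

- For \(j\le k\), it cuts the piece in the direction of stage \(j\) into two pieces of index \(j\).
- For \(j\le k\), it increases the index by one.
- For \(j=k+1\), it decreases the width or the height by one.

For unlimited stages, we use only the indices 1 and 2 and allow both directions at index 1.

Let \(y_f\) count the uses of operation \(f\), and let \(g_{fr}\) be the net number of pieces of type \(r\) that \(f\) produces. Put \(N_r=b_i\) for \(r=(w_i,h_i,k+1)\), and \(N_r=0\) otherwise. Let \(\delta_r=1\) for \(r=(W,H,1)\), and \(\delta_r=0\) otherwise.

**One-Cut Model**

\[
z\to\min\qquad\text{s.t.}\qquad\delta_r\,z+\sum_f g_{fr}\,y_f\ge N_r\ \text{ for all types }r,\qquad z,y_f\in\mathbb Z_+ .
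\]

**Proposition 2.** *The one-cut model and the standard model have the same optimal value, and so do their continuous relaxations. The one-cut model has \(O(kL^3)\) variables and \(O(kL^2)\) constraints for \(k\) stages, and \(O(L^3)\) variables and \(O(L^2)\) constraints for unlimited stages.*

**Proof.** The sizes follow from the definition. Counting the operations in an integer solution of the standard model gives a one-cut solution of the same value. Conversely, take an integer one-cut solution and process the piece types by increasing index, and by decreasing area within an index. The constraints guarantee that enough pieces are present at each step, so we obtain \(z\) patterns covering \(b\). For the relaxations, multiply a rational optimal solution and the demands by a common denominator. \(\square\)

## 4 A Comparison of Both Models for \(k\) Stages

We now show that the exponents in Lemma 1 are optimal. The proof has three steps. We construct an instance whose waste-free patterns all have the same tree structure. We then show that a tight graph contains a large family of these patterns as paths. Finally, we find on each of these paths an arc that few of the others can use.

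Fix \(k,n\ge1\). Take the complete ternary tree of depth \(k\) with root \(o\), and attach an extra node \(*\) of depth \(-1\) as the parent of \(o\). The *inner* nodes are those of depth \(0,\dots,k-1\). We write \(p(u)\) for the parent of \(u\), \(C(u)\) for its children, and \(N(u)\) for the leaves of its subtree. Put \(N=N(o)\), and consider the system
\[
\sum_{c\in C(u)}t_c=t_{p(u)}\qquad\text{for all inner }u.\tag{1}
\]
These are the Kirchhoff-type equations of a rectangle dissection, cf. [2].

For a positive integer solution \(t\) and \(u\ne*\), let \(R_u(t)\) be the rectangle with sides \(t_u\) and \(t_{p(u)}\). Values at even depth are widths, and values at odd depth are heights. By (1), the rectangle of an inner node can be sliced into the rectangles of its three children. Thus \(R_o(t)\) can be cut in \(k\) stages, without waste, into the rectangles \(R_v(t)\), \(v\in N\).

Call \(*\), \(o\), and the first two children of each inner node *free*. Arbitrary values at the free nodes extend uniquely to a solution of (1). Hence each \(t_u\) is a linear form \(\tau_u\) in the free values. By induction, \(\tau_u\) is nonzero, has coefficients in \(\{0,\pm1\}\), and involves no variable deeper than \(u\).

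If \(u\) is inner or \(u=*\), and \(0\ne a\in\mathbb Z_+^{C(u)}\), put
\[
\tau_{u,a}=\sum_{c\in C(u)}a_c\,\tau_c .
\]
The pair \((u,a)\) is *reduced* if \(u=*\) or \(a\) is not a multiple of \(\mathbf 1=(1,1,1)\). Let \(\chi_v\) denote the unit vector of a child \(v\). For \(v\ne*\) and \(r\ge1\), we have \(r\tau_v=\tau_{p(v),r\chi_v}\), and this pair is reduced.

Put \(M=12\cdot9^k\). Let \(\mathcal F\) be the list of the forms \(\tau_{u,a}\) for reduced pairs with entries at most \(M\), together with the forms \(r\tau_*\) for \(1\le r\le M\).

**Lemma 3.** *There are a prime \(Q\le2\cdot13^6\cdot3^{14k}\) and residues \(\varrho\) for the free nodes such that the members of \(\mathcal F\) take pairwise different values modulo \(Q\) at \(\varrho\).*

**Proof.** For an inner node \(u\) with children \(c_1,c_2,c_3\), we have
\[
\tau_{u,a}=(a_{c_1}-a_{c_3})\tau_{c_1}+(a_{c_2}-a_{c_3})\tau_{c_2}+a_{c_3}\tau_{p(u)} .
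\]
If \((u,a)\) is reduced, the deepest variables of this form are children of \(u\). The form therefore determines \(u\), and then \(a\). The same holds for \(u=*\). Hence the members of \(\mathcal F\) are pairwise different forms, with coefficients in \([-M,M]\).

Their number is at most \(K=3^k(M+1)^3\). Choose a prime \(Q\) with \(K^2<Q\le2K^2\). Since \(M+1\le13\cdot9^k\), it satisfies the stated bound. Since \(Q>2M\), any two of the forms agree at a uniformly random point modulo \(Q\) with probability \(1/Q\). There are fewer than \(Q\) pairs of forms, so a suitable point exists. \(\square\)

Put \(\sigma=nQ\). A free node \(v\) of depth \(j\) has \(n\) *admissible values*, namely the integers congruent to \(\varrho_v\) modulo \(Q\) in
\[
[\,3^{k-j}\sigma,\ 3^{k-j}\sigma+\sigma).
\]
Fix admissible values \(W\) for \(o\) and \(H\) for \(*\). Let \(T\) be the set of solutions of (1) with \(t_o=W\), \(t_*=H\), and admissible values at all other free nodes.

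Every \(t\in T\) satisfies \(t_v\ge3^{k-j}\sigma\) at each node \(v\) of depth \(j\). Indeed, by induction a third child has value at least \((9-2-2)\,3^{k-j}\sigma\).

The instance \(E(k,n)\) has the sheet \(W\times H\) and the items \(R_v(t)\) for \(v\in N\) and \(t\in T\). We call \(v\) the *class* of the item \(R_v(t)\). The class is well defined, since different leaves have different residues. For \(t\in T\), let \(a(t)\in P_k\) be the pattern consisting of the items \(R_v(t)\), \(v\in N\).

All item sides are at least \(\sigma\), while \(W<2\cdot3^k\sigma\) and \(H<2\cdot3^{k+1}\sigma\). So every pattern has fewer than \(M\) items. Moreover, with \(\gamma=3^{32}\),
\[
W,H<12\cdot13^6\cdot3^{15k}\,n\le\tfrac12\,\gamma^kn.\tag{2}
\]

The *area* of a vector \(a\in\mathbb Z_+^m\) is \(\sum_ia_iw_ih_i\). A pattern is *waste-free* if its area is \(WH\).

**Lemma 4.** *Every waste-free guillotine pattern of \(E(k,n)\), with any number of stages, contains exactly one item of each class. Its items are the rectangles \(R_v(t)\), \(v\in N\), for some solution \(t\) of (1) with \(t_o=W\) and \(t_*=H\).*

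**Proof.** Fix a sequence of cuts producing the pattern. Every final piece is an item. We evaluate all forms at \(\varrho\) and take congruences modulo \(Q\).

Let \(u\) be inner or \(u=*\), let \(0\ne a\in\mathbb Z_+^{C(u)}\), and let \(r\ge1\). A piece has *signature* \((u,a,r)\) if

- its two sides are congruent to \(\tau_{u,a}\) and \(r\tau_u\), and
- for each \(c\in C(u)\) it contains \(ra_c\) items of every class in \(N(c)\), and it contains no other items.

For inner \(u\), equation (1) shows that
\[
(u,j\mathbf 1,r)\quad\text{and}\quad(p(u),r\chi_u,j)\tag{3}
\]
describe the same pieces. So a piece with a signature has one in which \((u,a)\) is reduced. Since the piece contains fewer than \(M\) items, both forms of a reduced signature belong to \(\mathcal F\).

We claim that every piece has a signature. An item of class \(v\) has signature \((p(v),\chi_v,1)\). Suppose that a piece is cut into two parts with reduced signatures \((u,a,r)\) and \((u',a',r')\). The two parts have a common side, and their other sides add up. By Lemma 3, the forms belonging to the common side are identical. Up to symmetry, there are three cases.

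**Case 1:** \(r\tau_u=r'\tau_{u'}\). Then \(u=u'\) and \(r=r'\). The piece has signature \((u,a+a',r)\).

**Case 2:** \(\tau_{u,a}=\tau_{u',a'}\). Then \(u=u'\) and \(a=a'\). The piece has signature \((u,a,r+r')\).

**Case 3:** \(\tau_{u,a}=r'\tau_{u'}\). Then \(u'\) is inner, \(u=p(u')\), and \(a=r'\chi_{u'}\). By (3), the first part also has signature \((u',r\mathbf 1,r')\). The piece therefore has signature \((u',a'+r\mathbf 1,r')\).

This proves the claim. The sides of the sheet are congruent to \(\tau_o\) and \(\tau_*\), so by Lemma 3 its reduced signature is \((*,\chi_o,1)\). Hence every class occurs exactly once.

Cases 2 and 3 produce two items of some class, so only Case 1 occurs. We now show, from the leaves upwards, that for each \(u\ne*\) some piece \(S_u\) contains exactly the items with classes in \(N(u)\). Let \(u\) be inner. The three pieces \(S_c\), \(c\in C(u)\), have the reduced signatures \((u,\chi_c,1)\). By Case 1, a piece with a reduced signature \((u,a,1)\) is joined only to another such piece, along their sides congruent to \(\tau_u\). Since any two pieces are nested or disjoint, two of the \(S_c\) are joined to each other, and the result is joined to the third. This gives \(S_u\).

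Let \(t_u\) be the length of the side of \(S_u\) congruent to \(\tau_u\), and put \(t_*=H\). The joins just described show that the other side of \(S_u\) is \(t_{p(u)}\) and that, for inner \(u\), it equals \(\sum_{c\in C(u)}t_c\). Thus \(t\) has the required properties. \(\square\)

The next lemma passes from optimal values to individual paths. Its assumption holds for every tight graph.

**Lemma 5.** *Let \(k\le\kappa\le\infty\), and let \(G\) be an arcflow graph for \(E(k,n)\). Suppose that \(z^G(b)\) and \(z_\kappa(b)\) differ by a factor smaller than \(1+1/(WH)\) for every \(b\ne0\). Then:*

i) *Every path content has area at most \(WH\).*

ii) *Every path content of area \(WH\) is a waste-free pattern.*

iii) *For every \(t\in T\), the pattern \(a(t)\) is a path content.*

**Proof.** A path content \(a\) satisfies \(z^G(a)\le1\), and hence \(z_\kappa(a)<1+1/(WH)\). Its area is an integer and is at most \(WH\cdot z_\kappa(a)\). This proves i).

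Next, let \(b\) have area \(WH\), and suppose that \(b\le\sum_j\lambda_ja^j\) with \(\lambda_j\ge0\) and \(\sum_j\lambda_j<1+1/(WH)\), where each \(a^j\in\mathbb Z^m_+\) has area at most \(WH\). Then some \(a^j\) has area \(WH\) and uses only items from the support of \(b\). Otherwise, counting only the area of these items would give
\[
WH\le(WH-1)\Bigl(1+\frac1{WH}\Bigr)<WH .
\]

For ii), apply this observation to the path content \(b=a\) and an optimal solution of the relaxed standard model. We obtain a waste-free pattern \(a'\) supported within the support of \(a\). By Lemma 4, \(a'\) is a 0/1 vector, so \(a'\le a\). Since the areas are equal, \(a'=a\).

For iii), take \(b=a(t)\). Then \(z^G(b)<1+1/(WH)\). Applying the observation to a path decomposition of an optimal flow gives a path content of area \(WH\) supported within the support of \(b\). By ii) and Lemma 4, it is a 0/1 vector, so it equals \(b\). \(\square\)

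Let \(V\) be the space of real solutions \(\xi\) of (1) with \(\xi_o=\xi_*=0\). Its dimension is twice the number of inner nodes. For \(A\subseteq N\), put
\[
V(A)=\{\xi\in V\mid\xi_v=\xi_{p(v)}=0\text{ for all }v\in N\setminus A\}.
\]
These are the changes of a dissection that affect only the items with classes in \(A\).

**Lemma 6.** *For every linear order of \(N\), there is a leaf \(v\) with the following property. If \(A\) is the set of leaves preceding \(v\) and \(B=N\setminus A\), then*
\[
\dim V(A)+\dim V(B)\le\dim V-(2k-1),\tag{4}
\]
\[
\dim V(A)+\dim V(B\setminus\{v\})\le\dim V-2k.\tag{5}
\]

**Proof.** In the first three steps, \(N=A\cup B\) is an arbitrary partition.

i) *Labels.* For a subset \(S\) of the two symbols \(\{A,B\}\), define \(S^*\) by
\[
A\in S^*\iff B\notin S,\qquad B\in S^*\iff A\notin S .
\]
Then \(S^{**}=S\) and \(|S^*|=2-|S|\). Label a leaf \(u\) with \(\Lambda(u)=\{A\}\) or \(\{B\}\) according to its part. Label an inner node \(u\) with
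\[
\Lambda(u)=\Bigl(\bigcup_{c\in C(u)}\Lambda(c)\Bigr)^*.
\]
Every \(\xi\in V(A)\) satisfies, for all \(u\ne*\),
\[
\xi_u\ne0\ \Rightarrow\ A\in\Lambda(u),\qquad\qquad\xi_{p(u)}\ne0\ \Rightarrow\ A\in\Lambda(u)^*.\tag{6}
\]
For leaves, this follows from the definition of \(V(A)\). Let \(u\) be inner, and assume (6) for its children. If \(\xi_u\ne0\), then \(B\notin\Lambda(c)\) for every child \(c\), so \(A\in\Lambda(u)\). If \(\xi_{p(u)}\ne0\), then (1) gives a child \(c\) with \(\xi_c\ne0\), so \(A\in\Lambda(c)\subseteq\Lambda(u)^*\). This proves (6). The same statement holds with \(B\) in place of \(A\).

ii) *Dimensions.* Let \(\alpha_u\) and \(\beta_u\) count the children of \(u\) whose labels contain \(A\) and \(B\), respectively. Choose the entries of \(\xi\in V(A)\) from the top down. By (1) and (6), the entries on \(C(u)\) have a prescribed sum and vanish outside \(\alpha_u\) fixed positions. Hence
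\[
\dim V(A)\le\sum_{u\text{ inner}}\max\{\alpha_u-1,0\},
\]
and similarly for \(B\). Put \(\varepsilon(u)=1-|\Lambda(u)|\in\{-1,0,1\}\). Then
\[
\max\{\alpha_u-1,0\}+\max\{\beta_u-1,0\}=\sum_{c\in C(u)}|\Lambda(c)|-|\Lambda(u)^*|=2-\varepsilon(u)-\sum_{c\in C(u)}\varepsilon(c).
\]
Let \(s(u)\) be the sum of \(\varepsilon\) over the subtree of \(u\). Since \(\varepsilon\) vanishes on the leaves, summing over all inner nodes gives
\[
\dim V-\dim V(A)-\dim V(B)\ge2s(o)-\varepsilon(o)\ge2s(o)-1.\tag{7}
\]

iii) *Mixed subtrees.* Call \(u\) *pure* if \(N(u)\) lies in one part, and *mixed* otherwise. A pure node carries the label of its part and has \(s(u)=0\). A node with a pure child has \(\varepsilon(u)\ge0\). A node with pure children in both parts has \(\varepsilon(u)=1\).

It follows by induction that every mixed node has \(s(u)\ge1\). If it has no mixed child, then \(\varepsilon(u)=1\). If it has one or two mixed children, these contribute at least 1, and \(\varepsilon(u)\ge0\). If it has three, then \(s(u)\ge3-1\).

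iv) *Choice of \(v\).* We claim that every node \(u\ne *\) of height \(j\ge1\) has a leaf \(v\in N(u)\) such that \(v\) comes second among the three children of its parent, and \(s(u)\ge j\) when \(A\) consists of the predecessors of \(v\).

For \(j=1\), take the child of \(u\) that comes second. Then \(u\) is mixed, so \(s(u)\ge1\). For \(j>1\), number the children \(c_1,c_2,c_3\) so that the leaves \(v_1,v_2,v_3\) given by induction appear in this order. Take \(v=v_2\). Then \(s(c_2)\ge j-1\), the set \(N(c_1)\) meets \(A\), and \(N(c_3)\) meets \(B\). By iii),
\[
s(c_1)+s(c_3)+\varepsilon(u)\ge1,
\]
whether none, one, or both of \(c_1,c_3\) are mixed. Thus \(s(u)\ge j\).

Applying the claim to \(o\) and using (7) gives (4). Let \(v'\) be the sibling of \(v\) that comes after it. The vector with entry \(1\) at \(v\), entry \(-1\) at \(v'\), and zeros elsewhere lies in \(V(B)\), but not in its subspace \(V(B\setminus\{v\})\). This gives (5). \(\square\)

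**Example 1.** For \(k=2\), the pattern consists of three strips with three items each, and \(\dim V=8\). Order the items strip by strip, and let \(v\) be the fifth one. Then \(\dim V(A)=2\) and \(\dim V(B)=3\). The three missing dimensions are the height of the first strip, the height of the second strip, and the width already used in the second strip. The vertex reached after four items has to determine all three numbers. The arc carrying \(v\) also determines the width of \(v\).

We can now prove the lower bound.

**Theorem 7.** *Let \(k\ge1\) and \(L\ge\gamma^k\), where \(\gamma=3^{32}\). There is an instance with \(W,H\le L\) such that, for every \(k\le\kappa\le\infty\), each arcflow graph that is tight for \(P_\kappa\) has at least \((L/\gamma^k)^{2k}\) arcs. If the graph is elementary, it has at least \((L/\gamma^k)^{2k-1}\) vertices.*

**Proof.** Take \(E(k,n)\) with \(n=\lceil L/\gamma^k\rceil\le2L/\gamma^k\). By (2), we have \(W,H\le L\). Let \(G\) be tight. For each \(t\in T\), fix a path \(\pi(t)\) with content \(a(t)\), using Lemma 5.

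Fix \(t\in T\). Order the classes as they appear on \(\pi(t)\), breaking ties within an arc arbitrarily. Let \(v,A,B\) be given by Lemma 6, and let \(e\) be the arc carrying the item of class \(v\). Write \(\pi(t)=(\pi_1,e,\pi_2)\). The sets of classes on \(\pi_1\) and \(\pi_2\) satisfy \(A_0\subseteq A\) and \(B_0\subseteq B\setminus\{v\}\), respectively.

Suppose that \(\pi(t')=(\pi_1',e,\pi_2')\) also uses \(e\). Then \((\pi_1',e,\pi_2)\) and \((\pi_1,e,\pi_2')\) are paths whose areas add up to \(2WH\). By Lemma 5, both contents are waste-free patterns. Lemma 4 shows that \(\pi_1'\) carries exactly the classes \(A_0\) and that \(\pi_2'\) carries exactly the classes \(B_0\). It also provides a solution \(t''\) of (1) describing the items on \((\pi_1',e,\pi_2)\). We have \(t''-t\in V(A_0)\) and \(t'-t''\in V(B_0)\). Therefore
\[
t'\in t+V(A)+V(B\setminus\{v\}).
\]
By (5), this affine space has dimension at most \(\dim V-2k\).

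In the free coordinates, \(T\) is a grid with \(n\) values in each of \(\dim V\) directions. An affine space of dimension \(D\) contains at most \(n^D\) grid points, since its points are determined by \(D\) suitable coordinates. Hence \(e\) lies on at most \(n^{-2k}|T|\) of the fixed paths. Each of the \(|T|\) fixed paths contains such an arc, so \(G\) has at least \(n^{2k}\) arcs.

If \(G\) is elementary, the tail of \(e\) splits \(\pi(t)\) into two parts carrying exactly the classes \(A\) and \(B\). The same exchange argument, now with (4), shows that this vertex lies on at most \(n^{-(2k-1)}|T|\) of the fixed paths. Thus \(G\) has at least \(n^{2k-1}\) vertices. \(\square\)

Together with Lemma 1, this determines both exponents.

**Corollary 8.** *For fixed \(k\ge2\), the smallest arcflow model that is tight for \(P_k\) has \(\Theta(L^{2k})\) variables in the worst case over instances with \(W,H\le L\). Among elementary tight models, the smallest number of constraints is \(\Theta(L^{2k-1})\) in the worst case.*

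**Remark 9.** The proof of Theorem 7 uses tightness only through the conclusions of Lemma 5. The theorem therefore also covers two further classes of graphs:

i) graphs whose LP value differs from \(z_\kappa(b)\) by a factor smaller than \(1+L^{-2}\) for all \(b\ne0\);

ii) graphs built for one positive demand vector \(b\), provided that every path content is a pattern and every pattern \(a\le b\) is dominated by a path content. Indeed, each \(a(t)\) is a waste-free 0/1 pattern, so it must then be a path content.

Some requirement of this kind is necessary, since the LP value for a single demand vector is attained by at most \(m\) patterns.

## 5 Linked Graphs and Unlimited Stages

The two-stage model of [14] has one graph for the first stage and one graph for each strip height. We extend this idea as follows.

A *\(d\)-layer model* consists of arcflow graphs arranged in layers \(1,\dots,d\), with a single graph in layer 1. Each arc is labelled either with an item vector or with a graph of a later layer. Flow is conserved in every graph, and the item vectors on all arcs contribute to the demands. For each graph outside layer 1, the flow value must equal the total flow on the arcs labelled with that graph. The flow value in layer 1 is minimized, and tightness is defined as before.

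For \(d=1\), this is the model of Section 2. Up to a constant factor in size, the one-cut model is also a layered model. It has one graph per piece type, in which each operation is a path of at most two arcs labelled with the resulting pieces. Discarding the piece, or using it as an item, takes one arc.

To *unfold* a layered model, we work from the last layer to the first and replace each arc labelled with a graph by a separate copy of that graph.

**Lemma 10.** *Unfolding a \(d\)-layer model with \(S\) arcs gives an arcflow graph with at most \(S^d\) arcs and the same LP value for all demands.*

**Proof.** By induction, an unfolded graph of layer \(j\) has at most \(S^{d-j+1}\) arcs. Given a flow in the unfolded graph, summing over the copies of each graph gives a solution of the layered model. Conversely, take a solution of the layered model. From the top down, give each copy the flow of its original graph, scaled to the flow on the arc it replaces. By the linking constraints, the flows in the copies of a graph add up to its original flow. Both maps preserve the objective value and the item counts. \(\square\)

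For fixed \(k\), Theorem 7 thus shows that tight \(d\)-layer models for \(k\) stages need \(\Omega(L^{2k/d})\) arcs in the worst case. Without a stage limit, we can let \(k\) grow with \(L\). The matching upper bound uses the familiar device of keeping a stack short by treating the smaller subproblem first, cf. [7].

**Theorem 11.** *Let \(L\ge\gamma^2\) and \(1\le d\le\log_2L\).*

i) *Every instance with \(W,H\le L\) has a \(d\)-layer model that is tight for \(P_\infty\) and has at most \((L+1)^{8+4(\log_2L)/d}\) arcs.*

ii) *For some instance with \(W,H\le L\), every \(d\)-layer model that is tight for \(P_\infty\) has at least \(L^{(\log_2L)/(203d)}\) arcs.*

**Proof.** i) Put \(q=\lfloor2(\log_2L)/d\rfloor+1\) and \(\theta_j=WH\cdot2^{-jq}\), so that \(\theta_d<1\). Assign a rectangle fitting into the sheet to layer \(j\) if its area lies in \((\theta_j,\theta_{j-1}]\). We build a graph \(G_R\) for the sheet and for each rectangle \(R\) in layers \(2,\dots,d\).

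Let \(R\) belong to layer \(j\). The vertices of \(G_R\) are stacks of rectangles. The source is \((R)\), and the sink is the empty stack. We keep the stacks reachable by the following arcs, where \(R'\) denotes the top rectangle.

- If \(R'\) has area at most \(\theta_j\), a single arc removes it. This arc is labelled with \(G_{R'}\).
- Otherwise, \(R'\) can be removed by a loss arc or by an arc carrying one item that fits into it. In addition, for each cut of \(R'\), a loss arc replaces \(R'\) by its two parts, with the smaller one on top.

Each arc decreases the sum of \(2\cdot\text{area}-1\) over the stack, so \(G_R\) is acyclic. A path of the unfolded model carries out a sequence of guillotine cuts, and every guillotine pattern can be carried out in this way. Hence the path contents are exactly the elements of \(P_\infty\), and the model is tight by Lemma 10.

The rectangle in position \(i\) from the bottom of a stack has area at most \(\theta_{j-1}/2^{i-1}\). It can be cut only if \(i\le q\), so every stack has height at most \(q+1\). There are at most \(L^2\) graphs, each with at most \((L^2+1)^{q+1}\) vertices, and each vertex has at most \((L+1)^2\) outgoing arcs. The total number of arcs is at most \((L+1)^{2q+6}\), which gives the stated bound.

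ii) Take \(k=\lfloor\frac12\log_\gamma L\rfloor\ge1\). Then \(L/\gamma^k\ge\sqrt L\), and
\[
k\ge\tfrac14\log_\gamma L\ge\frac{\log_2L}{203}.
\]
For the instance of Theorem 7, Lemma 10 shows that a tight model with \(S\) arcs satisfies \(S^d\ge L^k\). \(\square\)

In particular, a single tight graph needs \(L^{\Theta(\log L)}\) arcs in the worst case. For pseudo-polynomial size on all instances, the number of layers must be of order at least \(\log L\), and this order suffices.

Finally, no number of layers improves on the order of the one-cut model.

**Theorem 12.** *Let \(L\ge\gamma^2\) and \(2\le\kappa\le\infty\). For some instance with \(W,H\le L\), every layered model that is tight for \(P_\kappa\) has at least \((L/\gamma^2)^3\) arcs.*

**Proof.** Take \(E(2,n)\) with \(n=\lceil L/\gamma^2\rceil\), and let \(u\) be the first child of \(o\). By Lemmas 5 and 10, each \(t\in T\) has a path \(\pi(t)\) with content \(a(t)\) in the unfolded graph.

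Fix \(t\), and let \(v_1,v_2,v_3\) be the children of \(u\) in their order on \(\pi(t)\), with ties broken arbitrarily. The arcs of the layered model whose expansions on this path contain the item of class \(v_2\) form a chain starting in layer 1. Let \(e\) be the first arc of the chain whose expansion contains neither \(v_1\) nor \(v_3\). If there is no such arc, let \(e\) be the last arc of the chain.

Consider the passage of \(\pi(t)\) through the graph of \(e\) at this point of the chain. It divides \(\pi(t)\) into four parts: the part of the passage before \(e\), the expansion of \(e\), the part of the passage after \(e\), and everything outside the passage. By the choice of \(e\), each part contains at most one of the classes \(v_1,v_2,v_3\). The only possible exception is the second part, in the case that \(e\) is labelled with an item vector.

Suppose that \(\pi(t')\) also uses a copy of \(e\), and divide it in the same way. Choosing each of the four parts from either \(\pi(t)\) or \(\pi(t')\) gives a path of the unfolded graph. Complementary choices have total area \(2WH\), so all these paths are waste-free patterns by Lemma 5.

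Exchange the parts one at a time. By Lemma 4, each exchange changes the associated solution of (1) by a vector \(\xi\in V(A)\), where \(A\) is the set of classes in the exchanged part. In the exceptional case, nothing changes. Otherwise, two children of \(u\) lie outside \(A\). Then \(\xi\) vanishes at these two children and at \(u\). By (1) and \(\xi_o=0\), it also vanishes at the third child.

Hence \(t'\) agrees with \(t\) at \(u\) and at the first two children of \(u\). These are three free coordinates, so \(e\) is used by at most \(n^{-3}|T|\) of the fixed paths. Every fixed path uses such an arc, so there are at least \(n^3\) arcs. \(\square\)

## 6 Conclusions

The near equality in size that [16] establishes for one-dimensional arcflow and one-cut models fails as soon as there is a second guillotine stage. For tight models on a single graph and a fixed number of stages, each further stage raises the worst-case exponent of \(L\) by exactly two. Without a stage limit, the worst-case size is quasi-polynomial in \(L\), and a bounded number of linked layers does not make it polynomial. The one-cut model stays cubic, and for two or more stages this order is optimal among tight layered models.

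These are asymptotic worst-case statements. The constant \(\gamma\) has not been optimized, and the bounds make no prediction for particular benchmark instances. They also do not cover formulations with side constraints other than the demand and linking constraints considered here. The constant in the exponent of \(L^{\Theta(\log L)}\) remains open.
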